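# The Size of the CART Decision Tree for Random Data Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision trees for data streams are designed to reproduce the tree that CART would build from the whole stream, and they are tested on concepts generated by random decision trees. In this paper we determine how good that whole-stream tree is. The concept is a complete tree with $s=2^d$ leaves, with random attributes in its nodes and $K$ random classes in its leaves. The attributes are uniform bits, and their number is at least a fixed power of $d$. The main result is that there is a constant $1<\gamma_K<\infty$ such that the accuracy of CART jumps from $1/K$ to $1$ when the number of its leaves passes $s^{\gamma_K+o(1)}$. Thus CART learns random decision trees with polynomial size, but always with a polynomial overhead. For two classes $\gamma_2>5/4$. We also give a one-pass algorithm whose accuracy jumps at stream length $s^{\gamma_K+o(1)}$, up to a factor logarithmic in the number of attributes.

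*Keywords:* data stream, decision trees, CART, Gini index, random decision trees, learning curve

## 1. Introduction

A decision tree is usually grown from the top. In each node the CART algorithm [6] chooses the split with the highest Gini gain. On a data stream the gains can only be estimated. Stream algorithms, such as the Hoeffding tree of Domingos and Hulten [10] and the dsCART algorithm of Rutkowski, Jaworski, Pietruczuk and Duda [17], therefore wait until the sample indicates the attribute that the whole stream would select.

This approach presupposes that the whole-stream tree is worth reproducing. In [10, 17] the evidence is experimental: a random decision tree is drawn, it labels a stream of random bits, and the accuracy of the learner is recorded as the stream and the tree grow. Yet on such concepts the attribute with the highest gain is often not the root of the generating tree. Each such choice duplicates a part of the concept, and the duplications compound. To our knowledge, it has not been known whether the resulting tree has polynomial size.

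The closest earlier results are the following.

a) Split criteria for streams [2, 9, 10, 16, 17] concern the reliability of the decisions taken in the nodes. They do not relate the size of the tree to the size of the concept. Excessive growth of stream trees is a recognized practical problem [14].

b) The analyses in [8, 13, 15] assume that every node has a split with a substantial advantage. For a random concept with $s$ leaves, the gain in the root is at most of order $(\log s)/s$, so they give no polynomial bound (see Section 5).

c) Greedy splitting succeeds on read-once DNF formulas and threshold functions [11], and on juntas under smoothed product distributions [7]. For monotone concepts with $s$ leaves, size $s^{O(\sqrt{\log s}/\epsilon)}$ suffices for error $\epsilon$ [5]. For general trees of depth $d$ the greedy tree may need depth $2^{\Omega(d)}$, even after smoothing [4].

d) Jackson and Servedio [12] learn random trees of logarithmic depth in polynomial time, in models closely related to ours. They use an algorithm designed for this purpose, not CART.

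The contribution of this paper is as follows.

i. We prove that CART learns complete random trees under the uniform distribution with polynomially many leaves, for every fixed number of classes.

ii. We identify the exact exponent $\gamma_K$. With $s^{\gamma_K-\epsilon}$ leaves, no stopping or pruning rule does asymptotically better than guessing. With $s^{\gamma_K+\epsilon}$ leaves the accuracy tends to one.

iii. We express $\gamma_K$ through the time at which a limiting greedy process queries the root of the concept. We prove that this time has a finite mean, which is the main difficulty.

iv. We show that the same exponent describes the learning curve on a stream.

Passing to an infinite limiting tree follows the general idea of the objective method [1]. Describing two merged greedy processes by running minima is a device known from the theory of the Gittins index [18].

In Section 2 we define the concepts and the limiting process. Section 3 contains the main results, and Section 4 the stream algorithm. Earlier bounds are compared in Section 5, and Section 6 concludes. The proofs are in the appendices.

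## 2. The CART algorithm and random concepts

A data element is a uniformly distributed vector $v\in\{-1,1\}^D$ of values of the attributes $a^1,\dots,a^D$. Its class is given by a *random concept*, which is a complete binary tree of depth $d$ with $s=2^d$ leaves. Starting from the root, each internal node receives an attribute drawn uniformly from those not used by its ancestors. Each leaf independently receives a uniform class from $\{1,\dots,K\}$. This is the generator of [17, Section 6.1] with $d_{min}=d_{max}=d$.

We encode class $j$ by the vector $\sqrt K(\mathbf e_j-K^{-1}\mathbf 1)$. These codes span a Euclidean space of dimension $K-1$, in which a uniform code has mean zero and identity covariance. Let $f(v)$ be the code of the class of $v$.

A node $q$ of the learned tree fixes the values of some attributes. Every free attribute divides $q$ into halves, so its whole-stream Gini gain is

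$$g_q^i=\frac{|c_q^i|^2}{K},\qquad c_q^i=E[f(v)\,v^i\mid v\in q].\tag{1}$$

For a constant $b$, we call a split of an impure node $q$ on a free attribute $a^i$ *greedy* if

$$g_q^i\ge(1-d^{-b})\max_j g_q^j.\tag{2}$$

A *greedy tree* is a tree all of whose splits are greedy. This includes CART with any rule for tie breaking, stopping or pruning.

The mean of $f$ over a high subtree of the concept is nearly Gaussian. This suggests the following object, which we call the *Gaussian tree*. Take the infinite binary tree with root $o$. The children of $u$ are $u+$ and $u-$, its depth is $|u|$, and its subtree is $T_u$. Let $\mu_o$ and all $\xi_u$ be independent standard Gaussian vectors in $\mathbb R^{K-1}$, and put

$$\mu_{u\pm}=\mu_u\pm2^{|u|/2}\xi_u.\tag{3}$$

Each node also has an independent uniform *answer* $A_u\in\{+,-\}$.

Given a finite set of queried nodes, we define three quantities.

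- The *current mean* $m(u)$ equals $\mu_u$ if $T_u$ contains no queried node. It equals $m(uA_u)$ if $u$ is queried, and $(m(u+)+m(u-))/2$ otherwise.
- The *weight* $\pi_u$ is a product over the proper ancestors of $u$. An unqueried ancestor contributes $1/2$. A queried one contributes $1$ if its answer points towards $u$, and $0$ if it does not.
- The *score* of an unqueried node is $\pi_u|m(u+)-m(u-)|/2$. It corresponds to $|c_q^i|$ in (1).

Almost surely, for every finite queried set, the scores tend to zero with depth and the positive scores are distinct. The *greedy process* starts with no queries and repeatedly queries the node with the highest score. Let $\tau$ be the number of nodes queried before the root, and define

$$\gamma_K=1+\tfrac12E[\tau].\tag{4}$$

## 3. Main Results

It is not obvious that the root is ever queried. A query doubles the scores in the subtree that it selects, so the process could keep descending and leave its ancestors behind. The first theorem excludes this.

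**Theorem 1.** *For every $K\ge2$ there are $C<\infty$ and $\rho<1$ such that the expected number of nodes of depth $k$ queried before the root is at most $C\rho^k$. Moreover, $1<\gamma_K<\infty$ and $\gamma_2>5/4$.*

Proof: see Appendix A.

The next theorem is the main result of the paper.

**Theorem 2.** *For every $K\ge2$ there is a constant $b$ with the following property. Fix $\epsilon>0$, and let $d\to\infty$ with $D\ge d^b$. With probability tending to one, the random concept satisfies both statements below.*

*a) Every greedy tree with at most $s^{\gamma_K-\epsilon}$ leaves has accuracy at most $1/K+\epsilon$.*

*b) Every greedy tree grown until each leaf is pure or has depth $\lfloor(\gamma_K+\epsilon)d\rfloor$, and labeled by majority, has accuracy at least $1-\epsilon$. Such a tree has at most $s^{\gamma_K+\epsilon}$ leaves.*

Proof: see Appendix B.

**Remark 1**

The condition $D\ge d^b$ covers all concepts whose size is polynomial in $D$, and sizes up to $2^{D^{1/b}}$. An attribute may thus occur in very many nodes. Some lower bound on $D$ is necessary, since no tree has more than $2^D$ leaves.

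**Remark 2**

For $K=2$ and any strictly concave impurity measure, the gain of a split into halves increases strictly with $|c_q^i|$. Hence Theorem 2 also holds for exact maximization of the information gain or of the gain ratio.

**Example 1**

Let $K=2$. Let the class be $v^2$ if $v^1=1$, and $v^3$ otherwise. The true root $a^1$ has gain $0$, while $a^2$ and $a^3$ have gain $1/8$. CART builds six leaves instead of four, and its first test is useless for half of the elements. In a large concept, a typical element passes on average $E[\tau]/2$ such useless tests for each test on its true path. This is the meaning of (4).

## 4. The Stream Algorithm

By (2), it is enough to find the best gain with a small relative error. We keep the structure of dsCART and change only its split condition. For a leaf that has received $n$ elements, let $\overline{g_q^i}$ be the sample Gini gain and let

$$\epsilon_n=\sqrt{\frac{\ln(8KDn^2/\alpha)}{2n}}.\tag{5}$$

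**Algorithm 1**

Inputs: a stream of examples, a confidence parameter $\alpha$, a precision parameter $\kappa$.
Output: a decision tree.

1. Start with a single leaf and empty counters.
2. For each example:
   - Pass it to its leaf $q$ and update the counts of (attribute, value, class) in $q$.
   - Label $q$ with its majority class.
   - Find the free attribute $a^i$ that maximizes $\overline{g_q^i}$.
   - If $\overline{g_q^i}\ge\kappa^2\epsilon_n^2$, split $q$ on $a^i$ and give both children empty counters.

**Theorem 3.** *Under the assumptions of Theorem 2, run Algorithm 1 on independent elements with $\alpha=d^{-2}$ and $\kappa=d^{b+1}$. After at most $s^{\gamma_K-\epsilon}$ elements its expected accuracy is at most $1/K+o(1)$. After $s^{\gamma_K+\epsilon}\ln D$ elements its expected accuracy is $1-o(1)$.*

Proof: see Appendix C.

## 5. Comparison with earlier bounds

Each leaf of the concept contributes an independent centered term of norm $2^{-d}\sqrt{K-1}$ to exactly $d$ of the vectors $c^i$ in the root. Therefore

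$$E\sum_{i=1}^D g^i_{root}=\Big(1-\frac1K\Big)\frac ds.\tag{6}$$

Arguments that reduce the impurity by a guaranteed fraction on each level [8, 15] can thus guarantee no depth below the order $s/d$. Theorem 2 gives depth $(\gamma_K+o(1))\log_2s$ and shows that it is necessary. The depth exponential in $d$ found in [4] does not occur for typical concepts.

The theorem also limits what better split criteria can achieve. Suppose that an algorithm makes only greedy splits, and at most one split per element. It then needs $s^{\gamma_K-o(1)}$ elements, whichever confidence bound it uses. Algorithm 1 attains this exponent whenever $\ln D=s^{o(1)}$.

## 6. Conclusions

We have shown that CART learns complete random decision trees with polynomial size. The size and the required stream length have the same exact exponent $\gamma_K>1$. The overhead comes from the greedy choice itself and remains when the gains are known exactly.

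We have no closed form for $\gamma_K$, and we did not optimize $b$. The results are asymptotic and concern complete trees. They do not cover the particular setting $D=30$, $\omega=0.15$ of the experiments in [17], where leaves occur at different depths.

## Appendix A.

Throughout, $C$ and $c$ are positive constants that depend only on $K$ and may change from line to line. We use the following fact [3, Section 3]: for a standard Gaussian vector $\xi$ in $\mathbb R^{K-1}$ and any convex set $\Gamma$,

$$P\{\operatorname{dist}(\xi,\partial\Gamma)\le\delta\}\le C\delta.\tag{A.1}$$

By (3), $T_u$ is a copy of the Gaussian tree multiplied by $2^{|u|/2}$, and disjoint subtrees are independent. Each subtree has its own greedy process. Let $m_t$ be the current mean of the root and $M_t$ the highest score after $t$ queries. *Step $t$* is the query made in this state. We need four properties.

**(P1)** The queries, the scores and $m_t-\mu_o$ do not depend on $\mu_o$. Negating $\mu_o$ and all $\xi_u$ preserves the distribution, the queries and the scores, and it negates $m_t$.

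**(P2)** The scores in a subtree are its own scores times a common weight, so its nodes are queried in the order of its own process. Let $X$ and $Y$ be the two subtrees below the root of $T$. Merge their processes by always advancing the one with the higher top score. At stage $r$ of this merged sequence, let $x_r,y_r$ be their current means and $B_r$ the higher top score. Then $\tau$ is the first $r$ with $|x_r-y_r|>B_r$, and

$$m_r=\frac{x_r+y_r}2,\qquad M_r=\frac{\max\{B_r,|x_r-y_r|\}}2\qquad(r\le\tau).\tag{A.2}$$

After step $\tau$, the process of $T$ continues as the process of the subtree selected by $A_o$.

**(P3)** When $X$ makes its step $t$ in the merged sequence, $Y$ is in its first state with top score below $\theta_t=\min_{t'\le t}M^X_{t'}$. Indeed, every earlier step of $Y$ beat a score of $X$ that was at least $\theta_t$. Also, $Y$ was below $\theta_t$ when $X$ made the minimizing step, and it has not moved since.

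**(P4)** Since $M_0=\max_u2^{-|u|/2}|\xi_u|$, a union bound gives $P\{M_0>t\}\le Ce^{-ct^2}$.

If a node $u$ is queried at step $t(u)$, define

$$e(u)=\min_{t\le t(u)}(M_t-|m_t|),\qquad w(u)=\min_{t\le t(u)}(M_t^2-|m_t|^2).$$

Put $e(u)=-\infty$ if $u$ is never queried. A subscript indicates the tree whose process is used.

Consider a step of $X$ made before the root, with top score $M$ and means $x,y$. Since $|x-y|\le M$, we have $M-|x|\ge(M-|x+y|)/2$. Together with (A.2), this gives

$$e_T(u)\le e_X(u)\qquad\text{for }u\in X.\tag{A.3}$$

The condition $e(u)\ge0$ says that an imaginary parent of $T$, whose other child has the constant mean $0$, is still unqueried when $u$ is queried. We treat this case first. The key is that negating $Y$ exchanges the imaginary parent with the actual root.

**Lemma 1.** *There is $\rho_1<1$ such that $E\,\#\{u:|u|=k,\ e(u)\ge0\}\le C\rho_1^k$.*

*Proof.* For a constant $\lambda>0$ chosen below, let

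$$\psi(u)=\Big(\frac1{24}+w(u)+\lambda M_0^4\Big)\mathbf 1\{e(u)\ge0\},$$

computed in the standard scaling of the tree in question. Scale $T$ so that $X$ and $Y$ are standard. Returning to the standard scaling of $T$ multiplies $w$ by $2$ and $M_0$ by $\sqrt2$. We write $w_T$ and $M_0^T$ for these rescaled values. It suffices to show that, for $u\in X$,

$$2E[\psi_T(u)\mid X]\le\rho_1\psi_X(u).\tag{A.4}$$

Indeed, $E\sum_{|u|=k}\psi(u)$ then contracts by $\rho_1$ on each level, and it is finite for $k=0$ by (P4).

Fix $X$ with its answers. By (A.3) we may assume that $e_X(u)\ge0$. Write $w=w_X(u)$. Let $M,x$ be the top score and the mean at a step of $X$ attaining $w$. Let $y$ be the mean of $Y$ when the merged sequence makes this step, if it does.

Let $r^*\le\infty$ be the stage at which the merged sequence queries $u$. Let $\sigma\le\infty$ be the first stage with

$$\max\{|x_r+y_r|,|x_r-y_r|\}>B_r.$$

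Put $H=\{r^*<\sigma\}$ and $\beta=P(H)$. Both $r^*$ and $\sigma$ are unchanged when $Y$ is negated.

*The event $H$.* Here $e_T(u)\ge0$ and $w_T(u)\le(M^2-|x+y|^2)/2$. Averaging over the sign of $Y$ gives

$$2E[w_T(u);H]\le w\beta-E[|y|^2;H].$$

By (P1), $y$ is a standard Gaussian vector plus an independent shift. Hence $P\{H,\ |y|\le t\}\le t$, and

$$E[|y|^2;H]\ge\int_0^\beta2t(\beta-t)\,dt=\frac{\beta^3}3.$$

*The complement of $H$.* Suppose that $e_T(u)\ge0$. Then $\sigma<\infty$, since otherwise $T$ would never query $u$. Step $\sigma$ of $T$ is not later than the query of $u$, so $|m_\sigma|\le M_\sigma$. By (A.2), this forces $|x_\sigma-y_\sigma|\ge|x_\sigma+y_\sigma|$ and $\tau=\sigma$. Equality of these norms has probability zero, and negating $Y$ exchanges them. In addition, the independent answer $A_o$ must select $X$. Thus

$$P\{e_T(u)\ge0,\ H^c\}\le\frac{1-\beta}4.$$

On this event $w_T(u)\le2w$. This is immediate if the step attaining $w$ follows the query of the root. If it precedes that query, then $|x-y|\le M$, and

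$$w_T(u)\le\tfrac12(M^2-|x+y|^2)+\tfrac12(M^2-|x-y|^2)\le w.$$

*The initial score.* Since $|x_0|\le M_0^X$, we have $M_0^T\le(M_0^X+M_0^Y+|y_0|)/\sqrt2$. By (P4),

$$2E[(M_0^T)^4]\le\tfrac34(M_0^X)^4+C_1.$$

Adding these bounds, we obtain

$$2E[\psi_T(u)\mid X]\le\frac1{48}+\frac\beta{16}-\frac{\beta^3}3+w+\frac34\lambda(M_0^X)^4+\lambda C_1.$$

We have $\beta/16-\beta^3/3\le1/96$. Choosing $\lambda=1/(192C_1)$ gives

$$2E[\psi_T(u)\mid X]\le\psi_X(u)-\frac1{192}-\frac\lambda4(M_0^X)^4.$$

Since $w\le(M_0^X)^2\le1+(M_0^X)^4$, this implies (A.4). □

The sibling of a real subtree has a nonzero mean, which changes over time. We next allow any mean of norm at most $\delta$.

**Lemma 2.** *There is $\rho_2<1$ such that $E\,\#\{u:|u|=k,\ e(u)\ge-\delta\}\le C\delta^3\rho_2^k$ for all $\delta\ge1$.*

*Proof.* For a subtree rooted at depth $i\le k$, let $n_i$ be the expected number of its nodes of total depth $k$ with $e(u)\in[-\delta,0)$ in its own process. Let $X$ and $Y$ be its child subtrees, and fix $X$ and a node $u$ with $e_X(u)\in[-\delta,0)$. Then some step of $X$, not later than the query of $u$, has $|x|>M$.

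The node $u$ can be counted in $n_i$ in two ways. The answer of the root may select $X$, which has probability $1/2$. Otherwise that step must precede the query of the root, so $|x-y|\le M$ and $|x+y|\le M+2\delta$. Projecting on $x$ gives

$$0<\langle y,x\rangle/|x|<2\delta.$$

By (P1), this has probability at most $\delta2^{-i/2}$. Using (A.3) and Lemma 1, we get

$$n_i\le C\rho_1^{k-i}+\min\{2,\ 1+2\delta2^{-i/2}\}\,n_{i+1}.\tag{A.5}$$

The product of these multipliers over all $i$ is at most $C\delta^2$.

Now fix all variables of a subtree except its initial mean. The condition $e(u)\ge-\delta$ places this mean in an intersection of balls. If also $e(u)<0$, the mean is within $\delta$ of the boundary of that intersection. By (A.1), $n_j\le C2^{k-j}\delta2^{-j/2}$. Iterating (A.5) up to $j=\lceil0.9k\rceil$ yields

$$n_0\le C\delta^2\big(\rho_1^{0.1k}+\delta2^{-0.35k}\big).$$

The nodes with $e(u)\ge0$ are covered by Lemma 1. □

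It remains to bound the mean of the sibling. For $\theta>0$, let $m[\theta]$ be the value of $m_t$ at the first time when $M_t<\theta$. Every event concerning $m[\theta]$ includes the requirement that this time is finite.

**Lemma 3.** *For all $\theta>0$ and $R\ge1$ we have $P\{|m[\theta]|\ge R\theta\}\le Ce^{-c\sqrt R}$.*

*Proof.* Consider the first time when $M_t<\theta$. By (P2) there are two cases.

- The root is unqueried. Then the children have the means $m^X[2\theta]$ and $m^Y[2\theta]$, which differ by less than $2\theta$ and average to $m[\theta]$.
- The root has been queried. Then the selected child is below $\theta$ for the first time, and it has the same mean.

Following the answers from the root, we reach the first case at some finite depth $i$. For each fixed $i$, the subtree selected by $i$ answers is a Gaussian tree multiplied by $2^{i/2}$.

In a standard tree, the difference of the means of the children is $2\xi_o$ plus an independent vector. So the first case has probability at most $\theta$. Summing over $i$ shows that $m[\theta]$ exists with probability at most $4\theta$. Also, $|m[\theta]|\ge\theta$ implies $M_0\ge\theta$ or $|\mu_o|\ge\theta$. Therefore

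$$P\{|m[\theta]|\ge\theta\}\le C\min\{\theta,1/\theta\}.\tag{A.6}$$

For $j\ge1$ and $n\in\mathbb Z$, put

$$J_j=[2^j-1,\,2^{j+1}+1],\qquad p_{n,j}=P\Big\{\frac{|m[2^{n/2}\theta]|}{2^{n/2}\theta}\in J_j\Big\},\qquad p_j=\sup_np_{n,j}.$$

Each number lies in at most two of the intervals $J_j$. By (A.6), uniformly in $\theta$,

$$\sum_jp_j\le C_2,\qquad\sum_n\sqrt{p_{n,j}}\le C_3.$$

In the first case above, a ratio in $J_{j+1}$ forces both independent children to have their ratios in $J_j$. Summing over $i$, we obtain

$$p_{j+1}\le\sum_np_{n,j}^2\le C_3p_j^{3/2}.$$

Some $j_0\le\lceil3C_2C_3^2\rceil$ satisfies $C_3^2p_{j_0}\le1/3$. Hence $C_3^2p_j\le\exp(-(3/2)^{j-j_0})$ for $j\ge j_0$. Sum this over $j\ge\log_2R-1$ and use $\log_2(3/2)>1/2$. □

*Proof of Theorem 1.* Scale $T$ so that $X$ and $Y$ are standard. By (P3), if step $t$ of $X$ precedes the query of the root, then

$$|m_t^X-m^Y[\theta_t]|\le M_t^X.\tag{A.7}$$

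Let $\Delta$ be the supremum of $|m^Y[\theta_t]|$ over these steps. Let $N_\delta$ be the number of nodes with $e_X(u)\ge-\delta$. Lemma 2 gives $E[N_\delta]\le C\delta^3$.

If $\Delta>\delta$, consider the first step $t$ with $|m^Y[\theta_t]|>\delta$. By (A.7), $N_\delta\ge t$. The thresholds $\theta_t\le M_0^X$ are independent of $Y$. Thus Lemma 3 gives, for every integer $n\ge1$,

$$P\{\Delta>\delta\}\le\frac{C\delta^3}n+P\{M_0^X>\sqrt\delta\}+Cn\,e^{-c\delta^{1/4}}.$$

Taking $n=\lceil e^{c\delta^{1/4}/2}\rceil$ and adjusting the constants, we get $P\{\Delta>\delta\}\le Ce^{-c\delta^{1/4}}$.

If $\Delta\le\delta$, every node of $X$ queried before the root has $e_X(u)\ge-\delta$. By the symmetry of $X$ and $Y$, the expected number of nodes of depth $k$ queried before the root is at most

$$C\delta^3\rho_2^k+C2^ke^{-c\delta^{1/4}}.$$

Taking $\delta=k^5$ proves the first claim and shows that $E[\tau]<\infty$.

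Finally, $\tau=0$ requires $\sqrt2|\xi_o|>\max\{|\xi_{o+}|,|\xi_{o-}|\}$, which has probability less than one. For $K=2$ this event consists of two square cones in $\mathbb R^3$, each of solid angle $4\arcsin(2/3)$. Its probability is $(2/\pi)\arcsin(2/3)<1/2$. Hence $E[\tau]>1/2$ and $\gamma_2>5/4$. □

## Appendix B.

We now show that a typical path of a greedy tree follows the Gaussian process. This requires a margin between the scores.

**Lemma 4.** *For every integer $\ell\ge1$, with probability at least $1-C\rho^\ell-C2^{-\ell}$ the Gaussian tree has the following properties.*

1. *All nodes queried before the root have depth less than $\ell$.*
2. *At each step $t\le\tau$, the top score exceeds all the others by at least $2^{-8\ell}$.*
3. *At each step $t\le\tau$, the top score is at most $2^{2\ell}$.*

*Proof.* Property 1 follows from Theorem 1. Assume it, so that $\tau<2^\ell$. The current means of all nodes of depth at most $\ell$ are then convex combinations of the $\mu_z$ with $|z|=\ell$. Chebyshev's inequality and a union bound give property 3.

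Suppose that property 2 fails for the top node $u_0$ and a competitor $u'$. We may assume that $u'$ has positive weight. If $u'$ is an ancestor of $u_0$, let $u=u'$ and let $z$ be its child towards $u_0$. Otherwise let $u=u_0$, and let $z$ be the child towards $u'$ of the last common ancestor of $u_0$ and $u'$. In both cases $u\notin T_z$, and

$$\Big|\tfrac12\pi_u\big|m^{T_{u+}}_{t_1}-m^{T_{u-}}_{t_2}\big|-\pi_zM^{T_z}_{t_3}\Big|\le2^{-8\ell}$$

for some $t_1,t_2,t_3\le2^\ell$. Here $|u|,|z|\le\ell$ and $\pi_u,\pi_z\in\{1,1/2,\dots,2^{-\ell}\}$.

There are at most $C\ell^22^{5\ell}$ choices of these nodes, weights and times. For a fixed choice, the difference of the means is $2^{1+|u|/2}\xi_u$ plus a vector not depending on $\xi_u$. The last term does not depend on $\xi_u$ either. By (A.1), each choice has probability at most $C2^{-7\ell}$. □

The next lemma deals with repeated attributes. Fix a node $u$ of the concept with height $h$, and let $\ell\ge1$ and $L=40\ell<h$. The *cut* consists of the nodes $L$ levels below $u$. For a cut node $z$, let $\bar\mu_z$ be the average of its leaf codes and $1_z$ the indicator of following the path from $u$ to $z$. Write $f_u$ for the function computed by the subtree of $u$, and put

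$$G=f_u-\sum_z\bar\mu_z1_z.$$

Condition on distinct attributes for a set of nodes closed under taking ancestors, which meets the subtree of $u$ exactly in its first $L$ levels. Let $V$ be the set of these attributes. Call a subcube $q$ *allowed* if it fixes only attributes from $V$, and none belonging to levels $\ell,\dots,L-1$ below $u$.

**Lemma 5.** *Let $\zeta=2^{-8\ell-h/2}$. Suppose that $|V|\le d^{C'}$ for a constant $C'$, and that $D\ge d^b$ with $b$ sufficiently large in terms of $C'$. Then with probability at least $1-C2^{-\ell}-Cd^{-2}$,*

$$|E[Gv^i\mid q]|\le\zeta/5$$

*for all allowed $q$ and all attributes $a^i$ free in $q$.*

*Proof.* For a leaf $l$ with code $\chi_l$ and cut ancestor $z$, call the attributes tested from $z$ to $l$ its *lower path*. Let $r_l$ be the number of them that belong to $V$. We have

$$G=\sum_l\chi_l\,(1_l-2^{L-h}1_z).$$

Let $G_1$ contain the terms with $r_l=0$, and $G_2$ the remaining terms. Note that $2^L\le|V|+1$.

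*The part $G_1$.* Its correlation with a free attribute from $V$ is zero on every allowed $q$. For $a^i\notin V$, the correlation is a convex combination, over the nodes $z'$ lying $\ell$ levels below $u$, of the vectors

$$Z_{z',i}=2^{\ell-h}\sum_l\pm\chi_l.$$

The sum runs over the leaves under $z'$ with $r_l=0$ and with $a^i$ on the lower path. These vectors do not depend on $q$.

Let $p_i$ be the fraction of leaves under $z'$ with $a^i$ on the lower path. Given the attributes, the independence of the codes yields $E|Z_{z',i}|^4\le C4^{\ell-h}p_i^2$. The sum $\sum_ip_i^2$ is the mean number of attributes shared by the lower paths of two independent leaves under $z'$. Shared nodes contribute at most $2^{\ell-L+1}$. Distinct nodes contribute at most $d^2/(D-d)$ in expectation. For large $b$, therefore,

$$E\max_{z',i}|Z_{z',i}|^4\le C4^{-h}2^{4\ell-L}.$$

By Markov's inequality, the maximum exceeds $\zeta/10$ with probability at most $C2^{-4\ell}$.

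*The part $G_2$.* The coefficient of $\chi_l$ in $E[G_2v^i\mid q]$ has absolute value at most $2^{L-h+r_l+1}$. Let $\Sigma^2$ be the sum of the squares of these bounds over the leaves with $r_l\ge1$. Since $E[4^{r_l}]\le(1+3|V|/(D-d))^d$, we have

$$E[\Sigma^2]\le C2^{-h}4^Ld|V|/D.$$

There are at most $3^{|V|}D$ pairs $(q,i)$. Apply Hoeffding's inequality coordinatewise, given the attributes. This yields

$$E\max_{q,i}|E[G_2v^i\mid q]|\le C2^{L-h/2}\sqrt{\frac{d|V|(|V|+\ln D)}D}.$$

For large $b$ the right side is at most $C\zeta d^{-2}$. Markov's inequality completes the proof. □

A *greedy path* of $v$ is a sequence of nodes containing $v$ that is obtained from the root by greedy splits.

**Lemma 6.** *Fix $\epsilon>0$. With probability tending to one over the concept and $v$, every greedy path of $v$ has the following properties.*

1. *In each node of depth $t\le(\gamma_K-\epsilon)d$, all class probabilities are at most $1/K+\epsilon$.*
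2. *In each impure node of depth $t$, the highest gain is at least $2^{t-(\gamma_K+\epsilon)d}$.*

*Proof.* Put $h_0=\lfloor\frac12\log_2d\rfloor$ and $k_0=d-h_0$. Let $o_0,\dots,o_{k_0}$ be the first nodes on the path of $v$ in the concept. The directions of this path are uniform and independent of the concept.

With $o_k$ we associate $h=d-k$, $\ell=\lceil C_0\ln h\rceil$, $L=40\ell$ and $\zeta=2^{-8\ell-h/2}$. The constant $C_0$ is chosen so that $\rho^\ell$ and $2^{-\ell}$ are at most $h^{-2}$. Let $U$ be the union, over $k\le k_0$, of the first $L$ levels of the subtree of $o_k$. Then $|U|\le d^C$. Since $L$ grows only logarithmically with the height, the subtree of $o_k$ contains at most $h^C$ nodes of $U$.

For large $b$, with probability $1-o(1)$ all nodes of $U$ and of the subtree of $o_{k_0}$ carry distinct attributes. We call this event $\mathcal E$.

*The coupling.* Condition on the directions of the path. A theorem of Zhai [19] states that, in a fixed dimension, a normalized sum of $n$ independent copies of a bounded centered vector is within $C(1+\ln n)/\sqrt n$ of the Gaussian with the same covariance, in the quadratic Wasserstein distance.

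Apply it independently to each child $z\notin U$ of a node of $U$. If $z$ has height $h_z$, we obtain a Gaussian $\mu_z$ with covariance $2^{-h_z}I$ such that

$$E|\bar\mu_z-\mu_z|\le Ch_z2^{-h_z}.$$

Define the means in $U$ by averaging, and continue below these nodes $z$ with fresh Gaussian variables. The result is a Gaussian tree multiplied by $2^{-d/2}$.

As answers, take the directions of the path at $o_0,\dots,o_{k_0-1}$. On $\mathcal E$, take the attribute values of $v$ at the other nodes of $U$. Use fresh bits everywhere else. The answers are then independent, uniform and independent of the Gaussian means.

For the cut below $o_k$, averaging the bound above gives $E\max_z|\bar\mu_z-\mu_z|\le h^C2^{-h}$. Hence, with probability at least $1-Ch^{-2}$,

$$\max_z|\bar\mu_z-\mu_z|\le\zeta/10.\tag{B.1}$$

Apply Lemma 4 to $T_{o_k}$. Apply Lemma 5 to $o_k$, taking for $V$ the attributes of those nodes of $U$ that are not in or below its cut. We have $\sum_{h\ge h_0}h^{-2}\to0$. So with probability $1-o(1)$, the event $\mathcal E$, the bound (B.1) and the conclusions of both lemmas hold for all $k\le k_0$.

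*The two processes agree.* Suppose that a greedy path has so far tested exactly the attributes of the nodes queried by the Gaussian process, and that these nodes lie in $U$. Let $q$ be the current node of the greedy path. Let $o_k$, $k\le k_0$, be the first unqueried node of the true path.

Then $f=f_{o_k}$ on $q$. Moreover, $T_{o_k}$ is in a state of its own process in which its root is unqueried, so $q$ is allowed by Lemma 4. By (B.1) and Lemma 5, if $a^i$ belongs to a node of $T_{o_k}$ above the cut, then $|c_q^i|$ is within $0.3\zeta$ of the score of that node. For every other free attribute, $|c_q^i|\le0.2\zeta$.

By Lemma 4, the attribute of the Gaussian top node therefore leads all the others by at least $0.4\zeta$, and

$$d^{-C}2^{-h/2}\le\max_i|c_q^i|\le d^C2^{-h/2}.\tag{B.2}$$

For large $b$, it is the only attribute satisfying (2). By induction, the processes agree until all of $o_0,\dots,o_{k_0}$ have been queried.

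*Counting the queries.* Continue the Gaussian process and the path $o_k$ indefinitely. Let $\tau_k$ be the number of queries in $T_{o_k}$ made before $o_k$. Let $W_k$ be the number of them that lie in the subtree of the sibling of $o_{k+1}$. The answer at $o_k$ is independent of these queries, so $E[W_k]=E[\tau]/2$.

Let block $j$ consist of $\xi_{o_j}$, $A_{o_j}$ and the variables $\xi_u,A_u$ in the subtree of the sibling of $o_{j+1}$. The blocks are independent and identically distributed, and $(\tau_k,W_k)$ is a fixed function of the blocks $j\ge k$. This sequence is therefore stationary and ergodic. It is integrable by Theorem 1.

Let $t_k$ be the number of queries after which all of $o_0,\dots,o_k$ have been queried. Each of these queries is made on the path, in a sibling subtree, or in $T_{o_{k+1}}$. Those of the last kind are all counted in $\tau_j$, where $o_j$ is the last of $o_0,\dots,o_k$ to be queried. Hence

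$$0\le t_k-\sum_{j\le k}(1+W_j)\le\max_{j\le k}\tau_j.$$

The ergodic theorem gives, in probability,

$$\max_{k\le d}|t_k-\gamma_Kk|=o(d).\tag{B.3}$$

*Property 1.* If $t\le(\gamma_K-\epsilon)d$, then (B.3) shows that $h\ge\epsilon d/(2\gamma_K)$ up to time $t$. Each split changes the mean of $f$ by $\pm c_q^i$. By (B.2), these changes sum to $o(1)$. The initial mean also tends to zero in probability.

*Property 2.* While $o_k$ is the first unqueried node of the path, we have $t<t_k$. By (1), (B.2), (B.3) and $\gamma_K>1$,

$$2^{-t}\max_ig_q^i\ge2^{-\gamma_Kk-(d-k)-o(d)}\ge2^{-\gamma_Kd-o(d)}.$$

After time $t_{k_0}$, the function is computed by a tree of depth at most $h_0$ with distinct attributes. If it is not constant, consider a deepest node with a nonconstant subtree. Its children are different constants, so its attribute has gain at least $c4^{-h_0}\ge c/d$. Attributes outside this tree have zero gain. Thus the path ends after at most $2^{h_0}\le\sqrt d$ further splits, and property 2 holds for these nodes too. □

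*Proof of Theorem 2.* Apply Lemma 6 with $\epsilon/3$. By Markov's inequality, with probability tending to one over the concept, its conclusions hold for all but a fraction $\epsilon/3$ of the elements $v$.

In part a), the leaves deeper than $(\gamma_K-\epsilon/3)d$ have total probability at most $s^{-2\epsilon/3}$. Property 1 then bounds the accuracy by $1/K+2\epsilon/3+o(1)$.

In part b), recall that gains are less than one. By property 2, the path of each nonexceptional element contains no impure node of depth at least $(\gamma_K+\epsilon/3)d$. Such an element therefore reaches a pure leaf. □

## Appendix C.

*Proof of Theorem 3.* Fix the concept and a test element $v$ that is independent of the stream. The elements reaching a leaf after its creation are independent and uniform in that leaf.

By Hoeffding's inequality and (5), with probability at least $1-\alpha$ all of the at most $2KD$ frequencies in a leaf are within $\epsilon_n$ of their means, simultaneously for all $n$. When both branches have frequency at least $1/4$, the square root of the Gini gain is a Lipschitz function of these frequencies. Hence, for $\epsilon_n\le1/(4K)$,

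$$\Big|\sqrt{\overline{g_q^i}}-\sqrt{g_q^i}\Big|\le C\epsilon_n.\tag{C.1}$$

Since $\alpha=d^{-2}$, this holds in the first $\lceil(\gamma_K+\epsilon)d\rceil$ nodes on the path of $v$ with probability $1-o(1)$.

At a split we have $\epsilon_n\le(\overline{g_q^i})^{1/2}/\kappa\le1/\kappa$. By (C.1), the chosen gain is positive and at least $1-C/\kappa$ times the highest gain. For large $d$ the split is therefore greedy.

After at most $s^{\gamma_K-\epsilon}$ elements, the tree has at most $s^{\gamma_K-\epsilon}+1$ leaves. With probability $1-o(1)$, the element $v$ lies in a leaf of depth at most $(\gamma_K-\epsilon/2)d$. Lemma 6, applied with an arbitrarily small parameter, proves the first claim.

For the second claim, (C.1) shows that a node with highest gain $g$ is split once $(\kappa+C)\epsilon_n\le\sqrt g$. Apply Lemma 6 with $\epsilon/2$. An impure node of depth $t$ on the path of $v$ is then split after it has received at most

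$$d^C\,2^{(\gamma_K+\epsilon/2)d-t}\ln D$$

elements. Each stream element reaches this node with probability $2^{-t}$. The final pure leaf needs one element to obtain its label. There are $O(d)$ nodes on the path, so the expected time needed to collect all these elements is at most $d^Cs^{\gamma_K+\epsilon/2}\ln D$. By Markov's inequality, after $s^{\gamma_K+\epsilon}\ln D$ elements the tree classifies $v$ correctly with probability $1-o(1)$. □
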